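# Near-Optimal Defense for Reinforcement Learning against General-Sum Attackers

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent deployed among attackers needs a policy whose guarantee survives their best response. McMahan, Wu, Zhu, and Xie (2024) define such a defense as a weak Stackelberg strategy. They state that it is computable in polynomial time for fully observable, finite-horizon environments without observation attacks. We show that for general attacker rewards the exact defense value is in fact PSPACE-hard, and we replace their theorem by two approximation schemes of wider scope. The first applies to their turn-based game, with a finite or an infinite discounted horizon. In fully polynomial time, it comes within $\epsilon$ of the best randomized history-dependent defense against the worst $\delta$-optimal attack, for any $\delta\ge0$. The second allows all four attack surfaces, partial observability, and manipulations that are never revealed. It is polynomial in $1/\epsilon$ and $1/\delta$ when manipulations are local. Without locality this problem is NP-hard to approximate, and at $\delta=0$ it is undecidable.

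## 1 Introduction

A reinforcement learning (RL) agent relies on a stream of states, observations, actions, and rewards, and each of these can be tampered with. The party doing the tampering often has aims of its own, such as steering the agent toward a target behavior. The victim can then benefit from deterrence: it can commit to a policy under which harmful attacks do not pay.

McMahan et al. (2024) formalize this as a Stackelberg game with ties broken against the victim. Their planning theorem (Theorem 2 of that paper) states that backward induction finds an optimal defense when the environment is fully observable, the horizon is finite, and observations cannot be attacked. Their algorithm is correct for a purely adversarial attacker. For other attackers, it optimizes each subgame separately and so misses deterrence. Section 5 gives a one-step instance where it earns $1/10$ and the optimum is $1$.

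Efficient defense against general attackers therefore needs a different algorithm. We would also like that algorithm to cover infinite horizons, observation attacks, and attackers that optimize imperfectly.

**Our Contributions.** We let the attacker use any policy within $\delta$ of its optimal value. The case $\delta=0$ is the original defense problem.

In the turn-based game of McMahan et al., we give a fully polynomial-time additive approximation scheme (FPTAS) for every attacker reward and every $\delta\ge 0$ (Theorem 1). It covers finite and discounted infinite horizons and needs no nondegeneracy assumption. Its running time depends on $\delta$ only through its bit length.

We then admit observation attacks, partial observability, and manipulations hidden from the victim. Under a locality condition, we obtain a scheme polynomial in $1/\epsilon$ and $1/\delta$ (Theorem 2). Grid worlds with perturbations of bounded radius satisfy the condition.

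Proposition 2 shows that the approximation error, the locality condition, and the slack $\delta>0$ in the second scheme cannot simply be removed.

### 1.1 Related Work

The closest algorithms compute *strong* Stackelberg strategies, for which the follower optimizes exactly and breaks ties in the leader's favor. Letchford and Conitzer (2010) prove NP-hardness on game trees with chance. Bošanský et al. (2017) give an FPTAS on such trees, and Aradhye et al. (2021) extend it to acyclic graphs. Theorem 1 borrows their scheme of rounding the leader's payoff and placing threats off the intended path. Their guarantees do not extend to unfavorable ties or suboptimal responses. Our new ingredients are the quantity being rounded, the choice of threat, and the exact treatment of an infinite tail.

When the leader can send recommendations, Zhang et al. (2023) solve acyclic turn-based games exactly. Gan et al. (2023b) approximate a finite-horizon, partially observable model with communication, provided all hidden information is revealed after each step. Both assume favorable ties. For zero-sum perceived-state attacks, Kaplowitz et al. (2026) give a convergent algorithm for history-dependent policies and report running times roughly exponential in the horizon. Theorem 2 is general-sum, requires no revelation, and is polynomial in the horizon on local instances. It represents policies by value vectors, as Smallwood and Sondik (1973) do for POMDPs.

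Gan et al. (2023a) study robustness to *pure* $\delta$-optimal responses in matrix games and rule out an FPTAS unless P = NP. We allow *randomized* $\delta$-optimal responses, as Lin and Chen (2024) do. This larger response set is convex, which permits duality. Penalizing a follower's optimality gap is a standard device in bilevel programming (Ye and Zhu 1995).

## 2 Attack Surfaces

**POMDPs.** The environment is a finite POMDP $M=(\mathcal S,\mathcal O,\mathcal A,P,R,\gamma,\mu)$ with observation kernel $O(\cdot\mid s)$ and finitely supported rewards. The attacker has a reward function $g$ and explicitly listed, nonempty feasible sets $\mathcal B$. All numbers are rational, and all rewards are scaled to $[0,1]$. We write $|M|$ for the bit length of the whole input, including $\epsilon$ and $\delta$.

Either there are $H$ steps and $\gamma=1$, or the horizon is infinite, $\gamma<1$, and $H:=1/(1-\gamma)$. Step $t=0,1,\dots$ has weight $\omega_t=\gamma^t/H$, so the weights sum to one.

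**Adversarial Interaction.** Following McMahan et al., a step starting in state $s$ has four parts.

1. The attacker picks $s^\dagger\in\mathcal B(s)$, and $o\sim O(\cdot\mid s^\dagger)$ is drawn.
2. The attacker displays $o^\dagger\in\mathcal B(s^\dagger,o)$, and the victim picks $a$.
3. The attacker picks $a^\dagger\in\mathcal B(s^\dagger,o^\dagger,a)$, and $r\sim R(s^\dagger,a^\dagger)$ is drawn.
4. The attacker picks $r^\dagger\in\mathcal B(s^\dagger,o^\dagger,a^\dagger,r)$, and the next state is drawn from $P(s^\dagger,a^\dagger)$.

A defense $\pi$ and an attack $\nu$ have values
$$V_1^{\pi,\nu}=\mathbb E\sum_t\omega_t r_t^\dagger,\qquad V_2^{\pi,\nu}=\mathbb E\sum_t\omega_t\,g(s_t^\dagger,a_t^\dagger,r_t^\dagger).$$
The attacker is *adversarial* if $g=1-r^\dagger$.

**Information.** Policies may be randomized and history-dependent, and the attacker sees the entire past. For the victim we distinguish two models.

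- In the *transparent* model, $M$ is fully observable, observations are not attacked, and the victim also sees the entire past. This is the turn-based stochastic game of Observation 1 of McMahan et al.
- In the *covert* model, any surface may be attacked, and the victim sees only $o_0^\dagger,a_0,r_0^\dagger,o_1^\dagger,\dots$.

## 3 Optimal Attacks

**Attacker's Goal.** An attacker that learns from samples will come close to its optimum without reaching it. We therefore judge a defense by the most harmful nearly optimal attack.

**Definition 1 (Attack Problem).** Given $\pi$ and $\delta\in[0,1]$, let $U(\pi)=\max_\nu V_2^{\pi,\nu}$ and
$$\operatorname{val}_\delta(\pi)=\min\{V_1^{\pi,\nu}: V_2^{\pi,\nu}\ge U(\pi)-\delta\}.$$

The attacker may spend its slack anywhere in the interaction, which couples different histories. To decouple them we put a price $\lambda\in[0,\infty)$ on slack:
$$Z_\lambda(\pi)=\min_\nu\big(V_1^{\pi,\nu}-\lambda V_2^{\pi,\nu}\big),\qquad W_\lambda(\pi)=Z_\lambda(\pi)+\lambda U(\pi).$$
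Both $U$ and $Z_\lambda$ are optimal values of the attacker's meta-MDP, under different rewards, so both satisfy Bellman equations. We also set $W_\infty=\operatorname{val}_0$.

**Proposition 1.** *Let $\delta>0$, let $k\ge1$ be an integer, and let $\Lambda=\{j/(k\delta):j=0,\dots,k\}$. In either model, every defense $\pi$ satisfies*
$$0\le \operatorname{val}_\delta(\pi)-\max_{\lambda\in\Lambda}\big(W_\lambda(\pi)-\lambda\delta\big)\le 1/k.$$

**Remark 1 (Misspecified Goals).** If the attacker's true reward is within $\delta/2$ of $g$ pointwise, its best responses are $\delta$-optimal for $g$. Thus $\operatorname{val}_\delta(\pi)$ is also guaranteed against every such attacker.

## 4 Optimal Defense

**Definition 2 (Defense Problem).** Let $\mathrm{OPT}_\delta=\sup_\pi\operatorname{val}_\delta(\pi)$, taken over all randomized history-dependent defenses. A defense is *$\epsilon$-optimal*, for $\epsilon\in(0,1)$, if $\operatorname{val}_\delta(\pi)\ge\mathrm{OPT}_\delta-\epsilon$.

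The same $\delta$ appears on both sides, so the attacker's incentives are not relaxed. We begin with the limits on what can be computed.

**Proposition 2.** *The following hold with state attacks alone.*

*(a) In either model, estimating $\mathrm{OPT}_0$ within an error given in binary is PSPACE-hard, even for fully observable $M$ with two actions and finite horizon $H\le|M|$. With defenses restricted to Markovian policies, it is NP-hard.*

*(b) There are constants $\epsilon_0,\delta_0>0$ such that, for every $\delta\le\delta_0$, estimating $\mathrm{OPT}_\delta$ within $\epsilon_0$ in the covert model is NP-hard, even for fully observable $M$ with $H=1$.*

*(c) In the covert discounted model, it is undecidable whether $\mathrm{OPT}_0=0$ or $\mathrm{OPT}_0=1$, even with a fixed number of states, actions, observations, and reward values.*

An explicit finite-memory defense can be evaluated in polynomial time by backward induction on the attacker's meta-MDP. By (a), no polynomial-time algorithm can output an exactly optimal one in the setting of the planning theorem unless P = NP. This holds for both the history-dependent and the Markovian benchmark.

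**Efficient Methods.** Our main result is that an arbitrarily small error restores tractability.

**Theorem 1.** *In the transparent model, for any attacker reward $g$, any $\delta\in[0,1]$, and a finite or discounted infinite horizon, an $\epsilon$-optimal finite-memory defense can be computed deterministically in time $\operatorname{poly}(|M|,H,1/\epsilon)$.*

By Proposition 2(a), the dependence on $1/\epsilon$ cannot be made polylogarithmic unless P = PSPACE.

The idea is to summarize a continuation policy by the pair $(U,W_\lambda)$. Suppose the attacker chooses between branches with pairs $(u_0,w_0)$ and $(u_1,w_1)$. The resulting pair is
$$u=\max(u_0,u_1),\qquad w=\min_{e\in\{0,1\}}\big[w_e+\lambda(u-u_e)\big],\tag{1}$$
where $\infty\cdot0=0$. An error in $u$ is multiplied by $\lambda$, which may be infinite, so we never round $u$.

The branch that the attacker likes less enters (1) only through $w_e-\lambda u_e$. The best threat there is therefore the solution of a zero-sum game with reward $r^\dagger-\lambda g$. In general this differs from the threat that minimizes the attacker's payoff. On the preferred branch, increasing either coordinate can only help the victim. Hence it suffices to round $w\in[0,1]$ and keep the largest exact $u$ for each rounded value.

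**Observation Attacks.** A covert victim cannot tell which branch was taken, so it cannot aim its threats. We can still plan efficiently if each manipulation confuses only a few possibilities.

Let $C(o)$ be the set of post-attack states at which $o$ can be displayed. Let $E(o,a)$ be the set of triples $(s,a^\dagger,r^\dagger)$, with $s\in C(o)$, that can occur when the victim sees $o$ and picks $a$. For a set $K$ of pre-attack states, let $\operatorname{Obs}(K)$ be the set of observations that can be displayed in a step starting in $K$.

**Definition 3 (Locality).** A set of states is *$d$-separable* if it can be partitioned into blocks $K$ whose sets $\operatorname{Obs}(K)$ are pairwise disjoint and have size at most $d$. An instance is *$d$-local* if the support of $\mu$ is $d$-separable and, for every $(o,a)$:

- $|E(o,a)|\le d$;
- the union of the supports of $P(s,a^\dagger)$ over $E(o,a)$ is $d$-separable.

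Consider a grid world of any size with a fixed start cell and boundedly many actions and reward values. It is $O(1)$-local if moves, noise, and manipulations have bounded radius. The number of blocks is unrestricted, so dense transitions are also allowed when attacks stay inside small clusters of states.

**Theorem 2.** *In the covert model with all four attack surfaces, for any $d$-local instance, any $g$, any $\delta\in(0,1]$, and a finite or discounted infinite horizon, an $\epsilon$-optimal finite-memory defense can be computed deterministically in time $\big(|M|H/(\epsilon\delta)\big)^{O(d^2)}$. For an adversarial attacker, time $(|M|H/\epsilon)^{O(d^2)}$ suffices for every $\delta\ge0$.*

Proposition 2(b) shows that locality cannot be dropped unless P = NP. The instances in Proposition 2(c) are $O(1)$-local, so $\delta>0$ cannot be dropped for general attackers.

## 5 Example

Let $H=1$. The initial state $s_0$ pays the victim $1$ and the attacker $1/2$, and the attacker may replace it by $s_1$. At $s_1$, action $a$ pays the victim $1/10$ and the attacker $1$, while action $b$ pays both $0$.

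Backward induction selects $a$ at $s_1$. The attacker then attacks, and the victim earns $1/10$. Committing to $b$ deters the attack and earns $1$. For this commitment $U=1/2$ and $W_\lambda=\min(1,\lambda/2)$, so $\lambda=2$ certifies $\operatorname{val}_\delta\ge1-2\delta$. The bound is exact for $\delta\le1/2$, since a $\delta$-optimal attacker can attack with probability $2\delta$.

## 6 Conclusions

Exact defense against a general attacker is intractable even in fully observable, finite-horizon environments. Near-optimal defense is tractable in the turn-based game, for infinite horizons and imperfect attackers as well. With local manipulations and a positive slack, it remains tractable when every surface is attacked and nothing is revealed. Our guarantees are additive and assume a known tabular model. We have not optimized the exponents, and we do not know the best dependence on $d$.

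## References

- Aradhye, A.; Bošanský, B.; Hlaváček, M. 2021. Computing Stackelberg equilibrium with memory in sequential games. arXiv:2111.02111.
- Blondel, V.; Canterini, V. 2003. Undecidable problems for probabilistic automata of fixed dimension. *Theory Comput. Syst.* 36.
- Bošanský, B.; Brânzei, S.; Hansen, K. A.; Miltersen, P. B.; Sørensen, T. B. 2017. Computation of Stackelberg equilibria of finite sequential games. *ACM TEAC*. arXiv:1507.07677.
- Chlebík, M.; Chlebíková, J. 2006. Complexity of approximating bounded variants of optimization problems. *Theor. Comput. Sci.* 354.
- Gan, J.; Han, M.; Wu, J.; Xu, H. 2023a. Robust Stackelberg equilibria. arXiv:2304.14990.
- Gan, J.; Majumdar, R.; Mandal, D.; Radanovic, G. 2023b. Stochastic principal-agent problems: Efficient computation and learning. arXiv:2306.03832.
- Guruswami, V.; Hartline, J.; Karlin, A.; Kempe, D.; Kenyon, C.; McSherry, F. 2005. On profit-maximizing envy-free pricing. *SODA*.
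- Kaplowitz, B. G.; Bohnet Zurcher, D.; Agrawal, A.; Jafari, T.; Schroeder de Witt, C.; Goldberg, P. W. 2026. Epsilon-Nash equilibria in history-dependent SA-MDPs. arXiv:2609.18829.
- Letchford, J.; Conitzer, V. 2010. Computing optimal strategies to commit to in extensive-form games. *EC*.
- Lin, T.; Chen, Y. 2024. Generalized principal-agent problem with a learning agent. arXiv:2402.09721.
- Madani, O.; Hanks, S.; Condon, A. 2003. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artif. Intell.* 147.
- McMahan, J.; Wu, Y.; Zhu, X.; Xie, Q. 2024. Optimal attack and defense for reinforcement learning. *AAAI*. arXiv:2312.00198.
- Shapley, L. S. 1953. Stochastic games. *PNAS* 39.
- Sion, M. 1958. On general minimax theorems. *Pacific J. Math.* 8.
- Smallwood, R.; Sondik, E. 1973. The optimal control of partially observable Markov processes over a finite horizon. *Oper. Res.* 21.
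- Yang, K. 2001. Integer circuit evaluation is PSPACE-complete. *J. Comput. Syst. Sci.* 63.
- Ye, J. J.; Zhu, D. L. 1995. Optimality conditions for bilevel programming problems. *Optimization* 33.
- Zhang, H.; Cheng, Y.; Conitzer, V. 2023. Efficiently solving turn-taking stochastic games with extensive-form correlation. *EC*. arXiv:2412.16934.

## A Proofs for Optimal Attacks

**Proof of Proposition 1.** Fix $\pi$. Represent an attack by its realization plan, which assigns to each history the product of the probabilities of the attacker's own moves along it. These plans form a convex set that is compact in the product topology. Both values are linear in the plan, and they are continuous because the weights $\omega_t$ are summable. Hence the set $\mathcal V$ of pairs $(V_1^{\pi,\nu},V_2^{\pi,\nu})$ is compact and convex.

For a continuous function that is affine in each argument, a minimum over a compact convex set commutes with a supremum over a convex set (Sion 1958). Therefore
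$$\operatorname{val}_\delta(\pi)=\min_{v\in\mathcal V}\sup_{\lambda\ge0}\big[v_1+\lambda(U-v_2-\delta)\big]=\sup_{\lambda\ge0}\big(W_\lambda-\lambda\delta\big).$$

On $\mathcal V$ we have $U-v_2\ge0$, with equality somewhere. So $W_\lambda=\min_{v\in\mathcal V}[v_1+\lambda(U-v_2)]$ lies in $[0,1]$ and is nondecreasing in $\lambda$. For $\lambda>1/\delta$ we get $W_\lambda-\lambda\delta<0\le W_0$, so these values can be ignored. Rounding any other $\lambda$ up to $\Lambda$ does not decrease $W_\lambda$ and increases $\lambda\delta$ by at most $1/k$. ∎

## B Proofs for Optimal Defense

### Proof of Proposition 2

**(a)** A *diagram* is a rooted acyclic graph with choice nodes, chance nodes, and two sinks $\top$ and $\bot$. A *plan* $\sigma$ selects an edge after each path from the root to a choice node. Let $p(\sigma)$ be the probability of reaching $\top$.

From a quantified CNF formula we build a diagram with a chance root and rationals $\tau\in(0,1)$ and $\Delta>0$ with two properties:

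- the numbers $1$, $\tau$, and all $p(\sigma)$ are integer multiples of $\Delta$;
- the formula is true exactly when some plan has $p(\sigma)=\tau$.

The use of Chinese remaindering is inspired by Yang (2001).

*The diagram.* Let the formula have $m$ clauses and $n$ variables, $k$ of them universal. Assign to the $2n$ literals $\ell$ the $(n+m)$-th powers $q_\ell$ of the first $2n$ primes. These are pairwise coprime and exceed $m2^k$. Let $Q=\prod_\ell q_\ell$. Choose $0\le c_\ell<Q$ with $c_\ell\equiv0\pmod{q_\ell}$ and $c_\ell\equiv1\pmod{q_{\ell'}}$ for all $\ell'\ne\ell$. All these numbers have polynomial length.

The first part of the diagram visits the variables in quantifier order. A literal $\ell_i\in\{x_i,\neg x_i\}$ is *selected*, by a choice node if $x_i$ is existential and by a fair coin otherwise. The walk then continues with probability $c_{\ell_i}/Q$ and otherwise falls to $\bot$. At the end, a uniformly random clause is drawn and a choice node *names* one of its literals $\ell$. The walk goes to $\top$ with probability $1/q_\ell$ and otherwise to $\bot$.

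Put $J=m2^kQ^n$. A plan has $m2^k$ scenarios, one for each choice of coins and clause. Its probability $p_1$ of reaching $\top$ in this part satisfies
$$QJp_1=\sum_{\text{scenarios}}c_{\ell_1}\cdots c_{\ell_n}\,Q/q_\ell .$$
Reduce this integer modulo $q_{\ell'}$ for a fixed literal $\ell'$. A term vanishes unless its scenario names $\ell'$ without having selected it. In that case it is congruent to the unit $Q/q_{\ell'}$. There are fewer than $q_{\ell'}$ scenarios, so the sum vanishes exactly when no scenario is of this kind. Hence $Jp_1$ is an integer exactly when every scenario names a selected literal. A plan with that property exists exactly when the formula is true.

For the second part, take the least $b$ with $2^b>J$. A chance node moves to the $i$-th of $b$ choice nodes with probability $2^{-i}$, and to $\bot$ with the remaining probability. Each choice node picks $\top$ or $\bot$. Plans here achieve exactly the probabilities $j/2^b$ with $0\le j<2^b$.

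The root enters the two parts with probabilities proportional to $J$ and $2^b$, so
$$p(\sigma)=\frac{Jp_1+j}{J+2^b}.$$
Since $0\le Jp_1\le J<2^b$, the numbers $\tau=J/(J+2^b)$ and $\Delta=1/(Q(J+2^b))$ have both properties.

*The environment.* Create a state for each chance node, each sink, and each edge leaving a choice node. Add a state *out* and an absorbing state *dead*.

Entering a choice node means entering the state of its first edge. The attacker may replace that state by the state of any edge leaving the same node. The initial state is the root, which the attacker may replace by *out*. At chance states and edge states, action *go* follows the diagram and action *stop* leads to *dead*.

Let $\xi=\Delta/4$. Three states pay rewards, whatever the action, and then lead to *dead*:

| State | Victim | Attacker |
|---|---|---|
| $\top$ | $0$ | $1$ |
| $\bot$ | $1/2$ | $1/2$ |
| *out* | $0$ | $(1+\tau)/2-\xi$ |

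All other rewards are zero. Let $H$ be the depth of the diagram plus two. We quote values before division by $H$. Each post-attack state determines the pre-attack state, so the two information models coincide.

Suppose $p(\sigma)=\tau$. Let the victim play *go* while the attacker follows $\sigma$, and *stop* otherwise. At a choice node, following $\sigma$ earns the attacker at least $1/2$, and deviating earns $0$. At the root, following $\sigma$ earns $(1+\tau)/2$, which beats *out*. Every best response therefore gives the victim $(1-\tau)/2$.

Conversely, suppose a defense guarantees at least $(1-\tau)/2-\xi$, which is positive. Take a deterministic best response. It avoids *out*, so its choices after histories in which the victim has always played *go* define a plan $\sigma$. Stopping only removes probability from the sinks, and the attacker does at least as well as at *out*. Hence
$$\frac{1+\tau}2-\xi\le V_2\le\frac{1+p(\sigma)}2,\qquad \frac{1-\tau}2-\xi\le V_1\le\frac{1-p(\sigma)}2.$$
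Thus $|p(\sigma)-\tau|\le2\xi<\Delta$, which forces $p(\sigma)=\tau$. Estimating $\mathrm{OPT}_0$ within $\xi/(3H)$ therefore decides the formula.

For Markovian defenses we adapt the knapsack idea of Letchford and Conitzer (2010). Take a Subset Sum instance with positive integers $y_i$, total $Y$, and target $\tau Y$, where $0<\tau<1$. The root moves to choice node $i$ with probability $y_i/Y$, and that node picks $\top$ or $\bot$. Put $\Delta=1/Y$. The argument above applies, and the defense in its first half is now Markovian.

**(b)** We adapt the vertex cover reduction for pricing of Guruswami et al. (2005). Take a cubic graph with $n$ vertices, $m=3n/2$ edges, and vertex cover number $c\ge n/2$. Estimating $c$ within some constant factor greater than one is NP-hard (Chlebík and Chlebíková 2006).

The initial state is uniform over $m+n$ entry states, one for each edge and one, called $v'$, for each vertex $v$. We list rewards as (victim, attacker).

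- The state of edge $\{u,v\}$ pays $(0,1/2)$. The attacker may keep it or replace it by $u$ or $v$.
- The state $v'$ pays $(0,0)$. The attacker may keep it or replace it by $v$.
- At state $v$, one action pays $(1,0)$ and the other pays $(0,1)$.

A covert defense is described by the probability $p_v$ of the first action at each $v$. Put $v^*=(m+2n-c)/(2(m+n))$.

Given a defense, let $X=\{v:p_v<1/2\}$, and suppose $X$ leaves $j$ edges uncovered. Then $|X|+j\ge c$. Under the worst best response, uncovered edges yield the victim $0$, covered edges yield at most $1/2$, and $v'$ yields at most $p_v$. So
$$\operatorname{val}_\delta\le\operatorname{val}_0\le\frac{(m-j)/2+n-|X|/2}{m+n}\le v^*.$$

In the other direction, take $\beta\in(0,1/2]$. Set $p_v=1/2-\beta$ on a minimum cover and $p_v=1-\beta$ elsewhere. Keeping any entry state costs the attacker at least $\beta$, so a $\delta$-optimal attacker does so with probability at most $\delta/\beta$. Hence $\operatorname{val}_\delta\ge v^*-\beta-\delta/\beta$.

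It follows that $v^*-2\sqrt\delta\le\mathrm{OPT}_\delta\le v^*$ for $\delta\le1/4$. An estimate of $\mathrm{OPT}_\delta$ within $\epsilon_0$ thus estimates $c$ with relative error at most $10(\epsilon_0+2\sqrt{\delta_0})$. This is NP-hard for small enough constants.

**(c)** Blondel and Canterini (2003) prove that the following is undecidable for a fixed number of states: given a rational probabilistic automaton over two letters and a rational $\tau\in[0,1]$, does some word $x$ have acceptance probability $\operatorname{acc}(x)>\tau$? As in Madani et al. (2003), we let a blind agent spell the word.

Let $\gamma=1/2$, and use a single observation. The actions are the two letters and *stop*. The initial state *start* leads to an absorbing state *safe*. These two states pay the victim $1$, and all others pay it $0$.

The attacker may replace *start* by a state *in*, which leads to the automaton's initial distribution. At an automaton state $q$, a letter applies the corresponding transition. The action *stop* pays the attacker $(1+\tau-\mathbf 1[q\text{ accepts}])/2$ and leads to an absorbing state *dead*. In every other case the attacker receives $1/2$.

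After *in*, the victim's signals are constant, so its actions are independent of the automaton's random transitions. The attacker's gain from attacking is therefore
$$\sum_x\Pr\nolimits_\pi[\text{spell }x\text{, then stop}]\;\omega_{|x|+1}\,\frac{\tau-\operatorname{acc}(x)}2 .$$
If some word has $\operatorname{acc}(x)>\tau$, spelling it makes this gain negative, and $\mathrm{OPT}_0=1$. Otherwise attacking is a best response to every defense, and $\mathrm{OPT}_0=0$. ∎

### Reduction to a Fixed Price

For both theorems, it suffices to compute, for a given $\lambda$, a defense $\pi_\lambda$ and a number $\hat w_\lambda$ with
$$\sup_\pi W_\lambda(\pi)-\epsilon/2\ \le\ \hat w_\lambda\ \le\ W_\lambda(\pi_\lambda).\tag{2}$$
If $\delta=0$, use $\lambda=\infty$. If $\delta>0$, take $k=\lceil2/\epsilon\rceil$ in Proposition 1 and return the $\pi_\lambda$ that maximizes $\hat w_\lambda-\lambda\delta$ over $\Lambda$. For every $\pi$, the returned defense satisfies
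$$\operatorname{val}_\delta(\pi_\lambda)\ge\hat w_\lambda-\lambda\delta\ge\max_{\lambda'\in\Lambda}\big(W_{\lambda'}(\pi)-\lambda'\delta\big)-\epsilon/2\ge\operatorname{val}_\delta(\pi)-\epsilon .$$

### Proof of Theorem 1

Fix $\lambda\in[0,\infty]$. We establish (2).

*The graph.* For a finite horizon let $T=H$. Otherwise choose $T=O(H\log(4/\epsilon))$ with $\gamma^T\le\epsilon/4$, and delete the victim's rewards from step $T$ on. The attacker's rewards are kept, so its incentives do not change. Each $W_\lambda(\pi)$ decreases by an amount in $[0,\epsilon/4]$. We work in this modified game.

Unroll the first $T$ steps into an acyclic graph. A node records the time, the position within the step, and the current state, observation, action, and reward. Each internal node belongs to the victim, the attacker, or chance. The leaves are the pre-attack states at time $T$.

Replace each multiway branching by a binary tree with the same owner, and assign nodes with only one edge to chance. Nobody else moves inside such a tree, so the game is unchanged. The size and the depth $D$ of the graph are $\operatorname{poly}(|M|,T)$. Each edge $e$ carries a vector $c(e)$ of weighted rewards, with the attacker's reward first.

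*Pairs.* Let $F(v)$ be the set of pairs $(U,W_\lambda)$ of defenses in the subgame starting at $v$. The victim sees which edge is taken, so it can choose the continuations after different edges independently.

Let $(u_e,w_e)\in[0,1]^2$ be $c(e)$ plus the pair of the continuation after $e$. Below, pairs behind an edge are always shifted by $c(e)$ in this way. At a chance or victim node, the resulting pair is the weighted average of the $(u_e,w_e)$. At an attacker node it is given by (1). For finite $\lambda$, these rules are the Bellman equations for $U$ and $Z_\lambda=W_\lambda-\lambda U$. For $\lambda=\infty$, they hold because an attack is a best response exactly when it uses only $u_e$-maximizing edges and best responds after every edge taken with positive probability.

*Leaves.* At a leaf $v$, every pair has $w=0$. Its first coordinate has a smallest value $\underline u(v)$ and a largest value $\overline u(v)$, both zero for a finite horizon. In the discounted case they are $\gamma^T$ times the values of two games with reward $(1-\gamma)g$. The attacker maximizes in both, while the victim minimizes in the first and maximizes in the second.

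The one-step operators of these games are $\gamma$-contractions, and deterministic stationary policies that are greedy for their fixed points are optimal (Shapley 1953). Each fixed point thus solves a rational linear system and has entries of $b=\operatorname{poly}(|M|)$ bits. It is recovered exactly by $O(Hb)$ rounds of value iteration followed by continued-fraction rounding. So both extreme pairs, and policies attaining them, are computable in polynomial time.

*Threats.* For finite $\lambda$, let $\operatorname{key}(u,w)=w-\lambda u$. For $\lambda=\infty$, let $\operatorname{key}(u,w)=(-u,w)$, ordered lexicographically. In both cases the key is linear, and its order is preserved by translations and averages. Moreover, the key of the pair (1) is the smaller of the two input keys.

Backward induction therefore computes a pair $\theta(v)\in F(v)$ of maximum key, together with a policy attaining it. It starts from $(\underline u(v),0)$ at the leaves, takes the edge with the larger key at victim nodes, and applies the rules above at other nodes.

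*Lists.* Let $\eta=1/\lceil8D/\epsilon\rceil$. We compute lists $L(v)\subseteq F(v)$ from the leaves upward. At a leaf, $L(v)=\{(\overline u(v),0)\}$. At an internal node we form the following candidates.

- At a chance node, take one list entry behind each edge and average them.
- At a victim node, take one list entry behind each edge and mix them with a weight in $\{0,\eta,\dots,1\}$.
- At an attacker node, take a list entry behind one edge and the threat $\theta$ behind the other, and apply (1).

For each value of $\lfloor w/\eta\rfloor$, keep one candidate with the largest $u$. Every stored pair is the exact pair of a defense, which is recorded by back pointers.

**Claim.** *If $v$ has height $h$ and $(u,w)\in F(v)$, then some $(u',w')\in L(v)$ has $u'\ge u$ and $w'\ge w-2h\eta$.*

The claim holds at leaves. At an internal node, let $(u,w)$ arise from the pairs $(u_e,w_e)$, and put $\rho=2(h-1)\eta$. By induction there are list entries with $u_e'\ge u_e$ and $w_e'\ge w_e-\rho$. Pruning loses nothing in $u$ and at most $\eta$ in $w$. It therefore suffices to find a candidate with $u'\ge u$ and $w'\ge w-\rho-\eta$.

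At a chance node, the average of these entries works.

At a victim node, first mix them with the original weight. The first coordinate is affine in the weight, so moving to one of the two neighboring multiples of $\eta$ does not decrease it. This move changes the second coordinate by at most $\eta$.

At an attacker node, assume by symmetry that $u=u_0\ge u_1$. Combine $(u_0',w_0')$ with the threat $(u^\theta,w^\theta)$ behind edge 1. Then $u'=\max(u_0',u^\theta)\ge u$. The first term of the minimum in (1) is at least $w_0'\ge w_0-\rho\ge w-\rho$. For the second term we have
$$w^\theta+\lambda(u'-u^\theta)\ \ge\ w_1+\lambda(u-u_1)\ \ge\ w .$$
For finite $\lambda$, the first inequality follows from $u'\ge u$ and the maximality of the threat's key. For $\lambda=\infty$, maximality gives $u^\theta\le u_1\le u\le u'$. The left side is then infinite unless these four numbers are equal, and in that case maximality gives $w^\theta\ge w_1$. This proves the claim.

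Choose the root entry with the largest $w$. The claim loses at most $2D\eta\le\epsilon/4$, and the truncation loses at most $\epsilon/4$. Restoring the deleted rewards can only raise $W_\lambda$. Hence (2) holds.

*Complexity.* Each list has at most $1/\eta+1$ entries, so each node has $O(\eta^{-3})$ candidates. Let $Q$ be a common denominator of $\eta$, of $\lambda$ if it is finite, and of all probabilities, edge rewards, and leaf values. It has polynomial length. Coordinates at height $h$ lie in $[0,1]$ and have denominators dividing $Q^{h+1}$, so exact arithmetic takes polynomial time.

The defense remembers the current node and either a list index or the fact that it is carrying out the threat. In the discounted case, it follows one of the two stationary policies from step $T$ on. ∎

### Proof of Theorem 2

Fix $\lambda\in[0,1/\delta]$ and put $\kappa=1+\lambda$. For a finite horizon let $T=H$. Otherwise choose $T=O(H\log(8\kappa/\epsilon))$ with $\kappa\gamma^T\le\epsilon/8$, and delete both players' rewards from step $T$ on. Each of $V_1$, $V_2$, and $U$ decreases by an amount in $[0,\gamma^T]$, so $W_\lambda$ changes by at most $\epsilon/8$.

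*Profiles.* Consider a continuation defense that begins when the victim sees $o$ at step $t$. For $s\in C(o)$, let $U(s)$ and $Z(s)$ be the values of $U$ and $Z_\lambda$ for the remaining rewards when the true state is $s$. These depend on the past only through the continuation defense, $t$, $o$, and $s$. Call $(U(s),Z(s))_{s\in C(o)}$ the *profile* of the continuation. It has at most $2d$ coordinates, because $|C(o)|\le|E(o,a)|$. All profiles at step $T$ are zero.

A continuation consists of a distribution $p$ on actions and, for each $(a,r^\dagger,o^\dagger)$, an independently chosen continuation at step $t+1$. Write the profile of the latter as $(U^{a,r^\dagger,o^\dagger},Z^{a,r^\dagger,o^\dagger})$. The attacker's Bellman equations are
$$U(s)=\sum_ap(a)\max_{a^\dagger}\mathbb E_r\max_{r^\dagger}\Big[\omega_tg(s,a^\dagger,r^\dagger)+X^a(s,a^\dagger,r^\dagger)\Big],\tag{3}$$
$$X^a(s,a^\dagger,r^\dagger)=\sum_{s'}P(s'\mid s,a^\dagger)\max_{s^\dagger\in\mathcal B(s')}\mathbb E_{o'\sim O(\cdot\mid s^\dagger)}\max_{o^\dagger\in\mathcal B(s^\dagger,o')}U^{a,r^\dagger,o^\dagger}(s^\dagger).\tag{4}$$
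The maxima in (3) range over the feasible sets, and $r\sim R(s,a^\dagger)$. The equations for $Z$ are the same, with minima in place of maxima and reward $\omega_t(r^\dagger-\lambda g)$. For fixed $p$, this map from next profiles to the current profile is nonexpansive in the maximum norm.

*A formula with small gates.* By locality, we can evaluate (3) and (4), together with their analogues for $Z$, by a tree of gates.

1. For each $a$, each value $r^\dagger$, and each block $K$ of the partition for $(o,a)$, one gate reads the profiles indexed by $(a,r^\dagger,o^\dagger)$ with $o^\dagger\in\operatorname{Obs}(K)$. There are at most $d$ of these. For each triple in $E(o,a)$ with this $r^\dagger$, the gate outputs the contribution of the states $s'\in K$ to (4). For other triples it outputs zero.
2. For each $a$, binary addition gates sum these vectors.
3. For each $a$, one gate applies the maxima and the expectation in (3).
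4. Binary gates $(x,x')\mapsto qx+(1-q)x'$ combine the actions. Every $p$ arises from some choice of the weights $q\in[0,1]$.

The sets $\operatorname{Obs}(K)$ are disjoint, so each next profile is read by only one gate. Choices in disjoint subtrees can therefore be combined freely into a covert defense.

Every gate output has at most $2d$ coordinates. Each coordinate is a value or a partial expectation of values, so it lies in $[-\kappa,\kappa]$. With $q$ fixed, a gate's output changes by at most the sum of the changes in its inputs, in the maximum norm.

One more formula, with gates of types 1 and 2 and with $\mu$ in place of $P$, computes $(U(\pi),Z_\lambda(\pi))$ from the profiles at step $0$. Let $n=\operatorname{poly}(|M|)$ bound the number of gates in each formula.

*Lists.* Let $\eta=1/\lceil12\kappa^2n(T+1)/\epsilon\rceil$. Work backward in time, and upward in the formula for each $(t,o)$. At a gate, try all combinations of entries from its input lists, and all $q\in\{0,\eta,\dots,1\}$ where relevant. Keep one output from each occupied cube in a grid of side $\kappa\eta$. The list at the top gate is the list for $(t,o)$. Its entries are exact profiles of defenses, recorded by back pointers.

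Suppose every profile at step $t+1$ is within $\rho$ of a list entry, and take any profile at step $t$. Replace its next profiles by nearby list entries. By nonexpansiveness, this moves it by at most $\rho$. Now follow the formula upward. At each gate, rounding $q$ adds an error of at most $2\kappa\eta$, and pruning adds at most $\kappa\eta$. Since the formula is a tree, each gate's error is counted once. The profile is therefore within $\rho+3n\kappa\eta$ of a list entry.

By induction, every pair $(U(\pi),Z_\lambda(\pi))$ is within $3n\kappa\eta(T+1)$ of an entry of the final list. The corresponding error in $W_\lambda=Z_\lambda+\lambda U$ is at most $3n\kappa^2\eta(T+1)\le\epsilon/4$. Choose the entry that maximizes $Z_\lambda+\lambda U$, and let $\hat w_\lambda$ be this maximum minus $\epsilon/8$. Since the truncation changes $W_\lambda$ by at most $\epsilon/8$, both inequalities in (2) hold.

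*Complexity.* A list has at most $(2/\eta+1)^{2d}$ entries, and a gate has at most $\max(d,2)$ inputs. Each gate thus has $\eta^{-O(d^2)}$ candidates. There are at most $n(T+1)$ layers of gates, and each multiplies a common denominator by a fixed integer of polynomial length. All numbers therefore have polynomial length. As $\kappa\le2/\delta$, the total time is $\big(|M|H/(\epsilon\delta)\big)^{O(d^2)}$. The defense remembers the time, the current observation, and a list index, and it acts arbitrarily from step $T$ on.

Finally, an adversarial attacker has $V_2=1-V_1$. Then $\operatorname{val}_\delta(\pi)=\min_\nu V_1^{\pi,\nu}=W_0(\pi)$ for every $\delta\ge0$. A single run with $\lambda=0$ and $\kappa=1$ gives the second bound. ∎
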